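\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{myprop}{\bf{Proposition}}
\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{remark}{\bf{Remark}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\DeclareMathOperator*{\minimize}{\text{minimize}}
\newcommand{\Def}{\mathrel{\mathop:}=}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\ba}{\mathbf a}
\newcommand{\bv}{\mathbf v}
\newcommand{\bP}{\mathbf P}
\newcommand{\bL}{\mathbf L}

\begin{document}

\title{A Short Convergence Proof for Distributed Dual Averaging over Networks of Growing Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Liu, Chen and Hero for distributed dual averaging (DDA) on a network that gains edges over time. Their proof compares the agents with a virtual centralized iterate, expands the disagreement over the whole history, and uses a secular equation to measure the effect of a new edge. We give a self-contained proof that needs none of these steps. The main observation is that each agent gives at least half of its averaging weight to itself, and this pays for its own subgradient step. The optimal values of the agents' subproblems then telescope with no network error. The disagreement is bounded by looking back over one mixing window, and the effect of an edge by the Cauchy--Schwarz inequality. The rate follows under the original hypotheses, for every agent and every horizon, with an explicit constant. This constant has a network-independent bound once the horizon is large. Lastly, an example shows that no such bound can hold at all horizons.
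\end{abstract}

\section{Introduction}

In sensor networks, parallel computing and machine learning, a group of agents often has to minimize the average of their private convex losses by exchanging messages along a graph. Distributed dual averaging (DDA) \cite{DAW} does so for nonsmooth losses and possibly unbounded constraint sets. Liu, Chen and Hero \cite{LCH} studied DDA when edges are added to the graph as the algorithm runs. Their main result \cite[Theorem\,2]{LCH} bounds the error of every agent after $T$ iterations by
\begin{align}
\mathcal O\left(\frac{RL\sqrt{1-\sigma_2(\bP_0)}\,\delta^*}{\sqrt T}\right). \label{eq:rate}
\end{align}
Here $R$ measures the size of a solution, $L$ is a Lipschitz constant, $1-\sigma_2(\bP_0)$ is the initial spectral gap, and $\delta^*$ is a mixing time computed from the edge schedule.

This paper is about the proof of \eqref{eq:rate}. We address three questions: a) Can DDA be analyzed without a centralized comparison sequence? b) How little spectral theory suffices to bring in the edge schedule? c) On what does the constant in \eqref{eq:rate} depend?

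\subsection{Prior and related work}

Dual averaging is due to Nesterov \cite{Nes}, whose analysis tracks the optimal value of a regularized linear model. In \cite{DAW}, Duchi, Agarwal and Wainwright introduced DDA and reduced it to the centralized method. They average the dual variables, map the average to a virtual primal iterate, and bound the regret of that iterate. They then pass three times between the virtual iterate and the true ones, paying a network error each time. A network-averaged comparison sequence also underlies later analyses, including those for gossip protocols \cite{CBSC}, for faster rates \cite{LLS}, and, in 2026, for decentralized follow-the-regularized-leader \cite{LPA}.

The proof of \eqref{eq:rate} in \cite{LCH}, which is the only one we know, quotes this reduction \cite[Theorem\,1]{DAW}. It expands the network error over all past subgradients, bounds singular values of matrix products by deflation, and splits the resulting sum into old and recent terms. The gain from one edge is obtained by solving a quadratic inequality that Ghosh and Boyd \cite{GB} derived from the secular equation. Gap-dependent bounds for general rank-one updates appear in \cite{IN}.

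\subsection{Motivation and contributions}

The virtual iterate is needed in \cite{DAW} to cover all doubly stochastic weights. The weights of \cite{LCH} have diagonal entries at least $1/2$, and this permits a direct argument.

Our main contribution is a proof of \eqref{eq:rate} from three short estimates, with no result quoted from the works above. The central one, Proposition\,\ref{prop:regret}, bounds the linearized regret of the agents at their \emph{own} iterates by a quantity that does not involve the graph. It replaces the virtual iterate, the centralized regret lemma and the three transfers. Disagreement then enters only once, as the distance between two agents. We also make the constant in \eqref{eq:rate} explicit, and show by example that it cannot be uniform in both the network and the horizon.

Several ingredients are borrowed. The optimal value as a potential comes from \cite{Nes}. Summing a local potential over agents by double stochasticity is familiar from primal methods, where the potential is a squared distance \cite{NOP}. The Lipschitz property of the primal update and the mixing tolerance $1/(T\sqrt n)$ are used as in \cite{DAW}, and differences between pairs of agents already occur in \cite{CBSC}. Proposition\,\ref{prop:edge} is an inequality of known type \cite{GB,IN,LCH}, for which we only supply a short proof. To our knowledge, the use of the self-weight in Proposition\,\ref{prop:regret} is new.

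\subsection{Outline}

Section\,\ref{sec:prelim} fixes notation, and Section\,\ref{sec:prob} defines the evolving network and its mixing time. Section\,\ref{sec:conv} states the three estimates and the convergence theorem, whose complete proofs occupy Appendices\,\ref{app:edge}--\ref{app:main}. Section\,\ref{sec:example} contains the example, on which the proof does not depend. Section\,\ref{sec:concl} concludes.

\section{Preliminaries: Graph, Distributed Optimization and DDA}\label{sec:prelim}

This section recalls the setting of \cite{LCH}.

\subsection{Graph representation}

Let $\mathcal G_t$, $t\ge0$, be connected undirected simple graphs on $[n]=\{1,\ldots,n\}$, $n\ge3$, and let $\delta_{\max}$ be the largest degree occurring in them. The Laplacian $\bL_t$ of $\mathcal G_t$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_{n-1}>\lambda_n=0$, with $\lambda_1\le2\delta_{\max}$. We write
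\[
\lambda(t)\Def\lambda_{n-1}(\bL_t),\qquad \mu(t)\Def\lambda_{n-2}(\bL_t)-\lambda_{n-1}(\bL_t).
\]
The algebraic connectivity $\lambda(t)$ is the minimum of $\by^T\bL_t\by$ over unit vectors $\by$ orthogonal to the all-ones vector $\mathbf 1$. Let $\bv_t$ be a unit eigenvector for $\lambda(t)$. An edge $l$ joining $i$ and $j$ has edge vector $\ba_l=\mathbf e_i-\mathbf e_j$, where $\mathbf e_i$ is the $i$th basis vector.

\subsection{Distributed optimization}

The agents seek a solution $\bx^*$ of
\[
\minimize_{\bx\in\mathcal X}\quad f(\bx)\Def\frac1n\sum_{i=1}^nf_i(\bx),
\]
where $\mathcal X\subseteq\mathbb R^p$ is closed and convex and contains $\mathbf 0$. Each $f_i$ is convex and $L$-Lipschitz for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. As in \cite{DAW,LCH}, the subgradients used have dual norm at most $L$.

\subsection{Distributed dual averaging (DDA)}

Let $\psi\ge0$ be $1$-strongly convex on $\mathcal X$ for $\|\cdot\|$, with $\psi(\mathbf 0)=0$ and $\psi(\bx^*)\le R^2$. Let $\alpha_0\ge\alpha_1\ge\cdots>0$. Starting from $\bz_i(0)=\mathbf 0$ and any $\bx_i(0)\in\mathcal X$, agent $i$ takes $\bg_i(t)\in\partial f_i(\bx_i(t))$ and computes
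\begin{align}
\bz_i(t+1)&=\sum_{j=1}^n[\bP_t]_{ij}\bz_j(t)+\bg_i(t),\label{eq:z}\\
\bx_i(t+1)&=\argmin_{\bx\in\mathcal X}H_i^{t+1}(\bx),\label{eq:x}
\end{align}
where its \emph{local model} at time $t\ge1$ is
\[
H_i^t(\bx)\Def\bz_i(t)^T\bx+\psi(\bx)/\alpha_{t-1}.
\]
Its output is $\hat\bx_i(T)=\frac1T\sum_{t=1}^T\bx_i(t)$. The weights are
\begin{align}
\bP_t=\mathbf I-\frac{\bL_t}{2(1+\delta_{\max})}.\label{eq:P}
\end{align}
This matrix is symmetric, doubly stochastic and positive semidefinite, and $[\bP_t]_{ii}\ge1/2$. It maps $\mathbf 1^\perp$ into itself, and its Euclidean operator norm there is its second singular value
\begin{align}
\sigma_2(\bP_t)=1-\frac{\lambda(t)}{2(1+\delta_{\max})}.\label{eq:sigma}
\end{align}

Put $h_i(t)\Def\min_{\mathcal X}H_i^t$. Strong convexity gives, for $\bx\in\mathcal X$,
\begin{align}
H_i^t(\bx)\ge h_i(t)+\frac{\|\bx-\bx_i(t)\|^2}{2\alpha_{t-1}}.\label{eq:growth}
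\end{align}
(Compare $h_i(t)$ with the value at $(1-\epsilon)\bx_i(t)+\epsilon\bx$ and let $\epsilon\to0$.) Since $\mathbf 0$ minimizes $\psi$, we likewise have $\psi(\bx)\ge\|\bx\|^2/2$.

\section{Problem Formulation}\label{sec:prob}

We now describe the networks to which \eqref{eq:rate} applies, and define $\delta^*$.

\subsection{Evolving networks}

At each time $t\ge1$ the graph gains at most one edge $l_t$:
\begin{align}
\bL_t=\bL_{t-1}+u_t\ba_{l_t}\ba_{l_t}^T,\qquad u_t\in\{0,1\}.\label{eq:dyn}
\end{align}
The schedule is arbitrary, and $u_t=0$ after it ends. We denote the initial spectral gap and the total growth of connectivity by
\[
\gamma\Def1-\sigma_2(\bP_0),\qquad \varrho\Def\max_t\lambda(t)/\lambda(0).
\]

\subsection{Mixing time of an edge schedule}

Define a non-increasing sequence by $r_0=\sigma_2(\bP_0)$ and
\begin{align}
r_t&=r_{t-1}-u_tb_{t-1}(\ba_{l_t}^T\bv_{t-1})^2,\label{eq:r}\\
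b_t&\Def\frac{1}{2(1+\delta_{\max})}\cdot\frac{\mu(t)}{\mu(t)+6}.\nonumber
\end{align}
The mixing time for the horizon $T$ is
\begin{align}
\delta^*\Def\min\Big\{\delta\in\mathbb N_+:\ r_0r_1\cdots r_{\delta-1}\le\frac1{T\sqrt n}\Big\}.\label{eq:delta}
\end{align}
This is the quantity in \cite[Proposition\,2]{LCH}. There it is written with the auxiliary variable $\beta=\prod_{k<\delta}(r_k/r_0)$ and the logarithm of the constraint $\beta r_0^\delta\le1/(T\sqrt n)$. Proposition\,\ref{prop:edge} will give $0<r_k\le r_0<1$, and hence $1\le\delta^*\le\lceil\log(T\sqrt n)/\log r_0^{-1}\rceil$.

\section{Convergence Analysis of DDA through Local Models}\label{sec:conv}

In this section, we bound in turn the effect of one edge, the distance between two agents, and the regret of the agents at their own iterates. The rate \eqref{eq:rate} is the sum of the last two bounds.

\begin{myprop}\label{prop:edge}
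Under \eqref{eq:dyn}, for $t\ge1$,
\begin{align}
\lambda(t)-\lambda(t-1)\ge u_t\,\frac{\mu(t-1)}{\mu(t-1)+2}\,(\ba_{l_t}^T\bv_{t-1})^2.\label{eq:edge}
\end{align}
Consequently, $\sigma_2(\bP_t)\le r_t$ for all $t\ge0$.
\end{myprop}
\textbf{Proof:} See Appendix\,\ref{app:edge}. \hfill$\blacksquare$

The reason is that a test vector far from $\bv_{t-1}$ is charged by the eigenvalue gap, while one close to $\bv_{t-1}$ is charged by the new edge. The corresponding bound in \cite[Proposition\,1]{LCH} has $6$ in place of $2$. We keep $6$ in \eqref{eq:r} so that $\delta^*$ is unchanged.

Since $r_t$ is non-increasing, any $\delta^*$ consecutive averaging steps shrink $\mathbf 1^\perp$ by a factor of at least $T\sqrt n$. The dual variables never exceed $LT$ in norm, so one such window removes almost all earlier disagreement.

\begin{myprop}\label{prop:agree}
For $i,j\in[n]$ and $1\le t\le T$,
\[
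\|\bx_i(t)-\bx_j(t)\|\le2L\alpha_{t-1}(\delta^*+1).
\]
\end{myprop}
\textbf{Proof:} See Appendix\,\ref{app:agree}. \hfill$\blacksquare$

We come to the main step. By \eqref{eq:z}, the new model of agent $i$ dominates an average of old models plus the linear term $\bg_i(t)^T\bx$. At least half of that average is the agent's own model, whose curvature around $\bx_i(t)$ controls the linear term.

\begin{myprop}\label{prop:regret}
For $i\in[n]$ and $t\ge1$,
\begin{align}
h_i(t+1)\ge\sum_j[\bP_t]_{ij}h_j(t)+\bg_i(t)^T\bx_i(t)-L^2\alpha_{t-1}.\label{eq:step}
\end{align}
Consequently, with $A\Def\sum_{t=1}^T\alpha_{t-1}$,
\begin{align}
\sum_{t=1}^T\frac1n\sum_{j=1}^n\bg_j(t)^T(\bx_j(t)-\bx^*)\le\frac{2R^2}{\alpha_T}+2L^2A.\label{eq:regret}
\end{align}
\end{myprop}
\textbf{Proof:} See Appendix\,\ref{app:regret}. \hfill$\blacksquare$

No spectral quantity appears in \eqref{eq:regret}, and its proof does not even use connectedness. Propositions\,\ref{prop:agree} and \ref{prop:regret} together give the convergence theorem.

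\begin{theorem}\label{thm:main}
Run DDA over the network \eqref{eq:dyn}. For all $T\ge1$ and $i\in[n]$,
\begin{align}
f(\hat\bx_i(T))-f(\bx^*)\le\frac{2R^2}{T\alpha_T}+(2\delta^*+4)\frac{L^2A}{T}.\label{eq:general}
\end{align}
In particular, let $\alpha_t=\kappa R\sqrt\gamma/(L\sqrt t)$ for $t\ge1$, with any $\kappa>0$ and $\alpha_0=\alpha_1$. Then
\begin{align}
f(\hat\bx_i(T))-f(\bx^*)\le C\,\frac{RL\sqrt{1-\sigma_2(\bP_0)}\,\delta^*}{\sqrt T},\label{eq:main}
\end{align}
where
\begin{align}
C=12\kappa+\frac{2}{\kappa\gamma\delta^*}\le12\kappa+\frac{4\varrho}{\kappa\log(T\sqrt n)}.\label{eq:C}
\end{align}
\end{theorem}
\textbf{Proof:} See Appendix\,\ref{app:main}. \hfill$\blacksquare$

This is \cite[Theorem\,2]{LCH} with its constant written out. Since $\log(T\sqrt n)>1/2$, the rate \eqref{eq:rate} holds at every horizon with the constant $12\kappa+8\varrho/\kappa$. It holds with the network-independent constant $12\kappa+4/\kappa$ as soon as $\log(T\sqrt n)\ge\varrho$. For a static network, $\varrho=1$.

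\begin{remark}\label{rem:compare}
For $\alpha_t=a/\sqrt t$, the proof in \cite{LCH} ends with the bound
\[
\frac{R^2}{a\sqrt T}+(12\delta^*+19)\frac{aL^2}{\sqrt T},
\]
and absorbs the first term into the second. The factor $1/(\gamma\delta^*)$ of \eqref{eq:C} is therefore present there too, inside the $\mathcal O$. Inequality \eqref{eq:general} gives the same two terms with coefficients $2$ and $4\delta^*+8$. The coefficient $2$ pays for arbitrary starting points, and becomes $1$ if the agents start at the origin (see Appendix\,\ref{app:regret}).
\end{remark}

\section{An Example on the Constant Factor}\label{sec:example}

One might read \eqref{eq:rate} as asserting a single constant for all networks and all horizons. This section shows that such a reading is false, so the dependence of $C$ on the network is not a loss caused by our argument.

\begin{myprop}\label{prop:example}
For every $m\ge8$ there is an instance with $n=2m$ and $T=m$ in which some agent has error $1/2$ for every choice of step sizes, while
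\[
\frac{RL\sqrt\gamma\,\delta^*}{\sqrt T}\le\frac{2+6\log(m\sqrt{2m})}{\sqrt m}.
\]
\end{myprop}
\textbf{Proof:} See Appendix\,\ref{app:example}. \hfill$\blacksquare$

The right-hand side tends to zero as $m\to\infty$. The network consists of two cliques between which a perfect matching is built one edge at a time. Its connectivity grows so quickly that $\delta^*$ is much smaller than $1/\gamma$.

\section{Conclusions}\label{sec:concl}

We proved the convergence theorem of \cite{LCH} by following the optimal values of the agents' own subproblems. The argument uses quadratic growth of a strongly convex function, one mixing window and the Cauchy--Schwarz inequality. It also identifies the constant in the rate, which must depend on the network at short horizons. The proof relies on the self-weights in \eqref{eq:P}, so it does not recover \cite[Theorem\,1]{DAW} for arbitrary doubly stochastic matrices. On the other hand, Proposition\,\ref{prop:regret} holds for every sequence of doubly stochastic matrices with diagonal at least $1/2$. For such weights, an extension to random networks or failing links requires only a replacement for Proposition\,\ref{prop:agree}.

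\begin{thebibliography}{9}

\bibitem{DAW}
J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~3, pp.~592--606, 2012.

\bibitem{LCH}
S.~Liu, P.-Y. Chen, and A.~O. Hero, ``Accelerated distributed dual averaging over evolving networks of growing connectivity,'' arXiv:1704.05193, 2017.

\bibitem{Nes}
Y.~Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Math. Program.}, vol.~120, no.~1, pp.~221--259, 2009.

\bibitem{CBSC}
I.~Colin, A.~Bellet, J.~Salmon, and S.~Cl\'emen\c{c}on, ``Gossip dual averaging for decentralized optimization of pairwise functions,'' in \emph{Proc. ICML}, 2016, arXiv:1606.02421.

\bibitem{LLS}
C.~Liu, H.~Li, and Y.~Shi, ``Towards an $O(1/t)$ convergence rate for distributed dual averaging,'' arXiv:1911.05979, 2019.

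\bibitem{LPA}
Y.~Lu, M.~Pedramfar, and V.~Aggarwal, ``Dec-BFTRL: Square-root regret for decentralized online upper-linearizable optimization under separation access with application to continuous submodular maximization,'' arXiv:2608.30271, 2026.

\bibitem{GB}
A.~Ghosh and S.~Boyd, ``Growing well-connected graphs,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2006, pp.~6605--6611.

\bibitem{IN}
I.~C.~F. Ipsen and B.~Nadler, ``Refined perturbation bounds for eigenvalues of Hermitian and non-Hermitian matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, no.~1, pp.~40--53, 2009.

\bibitem{NOP}
A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, pp.~922--938, 2010.

\end{thebibliography}

\appendices

\section{Proof of Proposition\,\ref{prop:edge}}\label{app:edge}

Write $\ba=\ba_{l_t}$, $\bv=\bv_{t-1}$ and $\mu=\mu(t-1)$. As $\bL_t\succeq\bL_{t-1}$, we may assume $u_t=1$ and $\mu>0$. For a unit vector $\by\perp\mathbf 1$, put $c=\by^T\bv$ and $s=\sqrt{1-c^2}$. Expanding $\by$ in eigenvectors of $\bL_{t-1}$ gives
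\[
\by^T\bL_t\by-\lambda(t-1)\ge\mu s^2+(\ba^T\by)^2.
\]
Since $\|\bv-c\by\|_2=s$ and $\|\ba\|_2=\sqrt2$, Cauchy--Schwarz gives
\begin{align*}
(\ba^T\bv)^2&\le\big(\sqrt2\,s+|\ba^T\by|\big)^2\\
&\le(2/\mu+1)\big(\mu s^2+(\ba^T\by)^2\big).
\end{align*}
Taking $\by=\bv_t$ proves \eqref{eq:edge}. By \eqref{eq:sigma} and \eqref{eq:r}, $\sigma_2(\bP_t)$ starts at $r_0$ and falls at each step by at least as much as $r_t$. \hfill$\blacksquare$

\section{Proof of Proposition\,\ref{prop:agree}}\label{app:agree}

Add \eqref{eq:growth} for agent $i$ at $\bx_j(t)$ to \eqref{eq:growth} for agent $j$ at $\bx_i(t)$. The terms in $\psi$ cancel, leaving
\[
\frac{\|\bx_i(t)-\bx_j(t)\|^2}{\alpha_{t-1}}\le(\bz_i(t)-\bz_j(t))^T(\bx_j(t)-\bx_i(t)).
\]
It thus suffices to show $\|\bz_i(t)-\bz_j(t)\|_*\le2L(\delta^*+1)$.

Each step \eqref{eq:z} forms a convex combination and adds a vector of dual norm at most $L$. Hence $\|\bz_k(s)\|_*\le Ls$ for all $k$ and $s$, which settles the case $t\le\delta^*$. Otherwise let $s=t-\delta^*$. For the same reason, $\bz_i(t)$ lies within $L\delta^*$ of $\sum_k[\bP_{t-1}\cdots\bP_s]_{ik}\bz_k(s)$, and similarly for $j$. Therefore
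\[
\|\bz_i(t)-\bz_j(t)\|_*\le2L\delta^*+LT\|\mathbf w\|_1,
\]
where $\mathbf w=\bP_s\cdots\bP_{t-1}(\mathbf e_i-\mathbf e_j)$. Now $\mathbf e_i-\mathbf e_j\perp\mathbf 1$, and $\sigma_2(\bP_{s+k})\le r_{s+k}\le r_k$ by Proposition\,\ref{prop:edge}. So \eqref{eq:delta} yields
\[
\|\mathbf w\|_1\le\sqrt n\,\|\mathbf w\|_2\le\sqrt{2n}\,r_0\cdots r_{\delta^*-1}\le\sqrt2/T,
\]
as required. \hfill$\blacksquare$

\section{Proof of Proposition\,\ref{prop:regret}}\label{app:regret}

Let $\bx\in\mathcal X$ and $d=\|\bx-\bx_i(t)\|$. We use \eqref{eq:z} with $\psi/\alpha_t\ge\psi/\alpha_{t-1}$, and then \eqref{eq:growth}, keeping the quadratic term only for $j=i$, whose weight is at least $1/2$:
\begin{align*}
H_i^{t+1}(\bx)&\ge\sum_j[\bP_t]_{ij}H_j^t(\bx)+\bg_i(t)^T\bx\\
&\ge\sum_j[\bP_t]_{ij}h_j(t)+\frac{d^2}{4\alpha_{t-1}}+\bg_i(t)^T\bx_i(t)-Ld.
\end{align*}
Since $d^2/(4\alpha_{t-1})-Ld\ge-L^2\alpha_{t-1}$, this proves \eqref{eq:step}.

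Let a bar denote the average over agents. The columns of $\bP_t$ sum to one, so the average of \eqref{eq:step} over $i$ telescopes:
\[
\sum_{t=1}^T\frac1n\sum_j\bg_j(t)^T\bx_j(t)\le\bar h(T+1)-\bar h(1)+L^2A.
\]
Likewise $\bar\bz(T+1)=\sum_{t=0}^T\bar\bg(t)$. Evaluating the models at $\bx^*$ gives $\bar h(T+1)\le\sum_{t=0}^T\bar\bg(t)^T\bx^*+R^2/\alpha_T$. The left side of \eqref{eq:regret} is therefore at most
\[
R^2/\alpha_T+L^2A+\big[\bar\bg(0)^T\bx^*-\bar h(1)\big].
\]
To bound the bracket, note that on $\mathcal X$,
\[
|\bg_j(0)^T\bx|\le L\|\bx\|\le\psi(\bx)/\alpha_0+L^2\alpha_0/2.
\]
As $\bz_j(1)=\bg_j(0)$, this gives $\bar h(1)\ge-L^2\alpha_0/2$. Using it also at $\bx^*$ bounds the bracket by $R^2/\alpha_0+L^2\alpha_0\le R^2/\alpha_T+L^2A$, which proves \eqref{eq:regret}. (If all $\bx_j(0)=\mathbf 0$, then $\bar\bg(0)^T\bx^*\le f(\bx^*)-f(\mathbf 0)\le0$ and the term $R^2/\alpha_0$ is not needed.) \hfill$\blacksquare$

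\section{Proof of Theorem\,\ref{thm:main}}\label{app:main}

Since $f_j$ is Lipschitz and convex,
\begin{align*}
f_j(\bx_i(t))-f_j(\bx^*)\le{}&L\|\bx_i(t)-\bx_j(t)\|\\
&+\bg_j(t)^T(\bx_j(t)-\bx^*).
\end{align*}
Average over $j\in[n]$ and $t\in[T]$. Convexity of $f$ and Propositions\,\ref{prop:agree} and \ref{prop:regret} give \eqref{eq:general}.

For $\alpha_t=a/\sqrt t$ and $\alpha_0=a$ we have $A\le2a\sqrt T$. Substituting $a=\kappa R\sqrt\gamma/L$ and using $4\delta^*+8\le12\delta^*$ gives \eqref{eq:main}.

It remains to bound $C$. We have
\[
\lambda(t)\le\frac{\operatorname{tr}\bL_t}{n-1}\le\frac{n\delta_{\max}}{n-1}\le1+\delta_{\max},
\]
so $\varrho\gamma\le1/2$ by \eqref{eq:sigma}. Hence $r_k\ge\sigma_2(\bP_k)\ge1-\varrho\gamma\ge e^{-2\varrho\gamma}$. By \eqref{eq:delta}, $2\varrho\gamma\delta^*\ge\log(T\sqrt n)$, which is \eqref{eq:C}. \hfill$\blacksquare$

\section{Proof of Proposition\,\ref{prop:example}}\label{app:example}

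Take two cliques of size $m$ and a perfect matching between them. Let $\mathcal G_t$ consist of the cliques and the first $\min\{t+1,m\}$ matching edges, so that $\delta_{\max}=m$. Let $\mathcal X=[0,1]$ and $\psi(x)=x^2/2$. Put $f_i(x)=x$ on the first clique and $f_i(x)=-2x$ on the second. Then $f(x)=-x/2$ and $x^*=1$, and we take $L=2$, $R=1$.

\emph{The error.} We always have $z_j(t)\ge-2t$. An agent $i$ of the first clique gives weight at most $1/(2(m+1))$ to the second. Thus, if $t\le m$ and the dual variables of the first clique are nonnegative at time $t$, then $z_i(t+1)\ge1-t/(m+1)>0$. By induction, $x_i(t)=0$ for $1\le t\le m$ whatever the step sizes, and the error at $T=m$ is $1/2$.

\emph{The mixing time.} Let $t\le m-2$, and let $\mathbf D$ be the $m\times m$ diagonal $0$--$1$ matrix marking the $t+1$ matched pairs. On vectors $(\by,\by)$ and $(\by,-\by)$, the matrix $\bL_t$ acts as
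\[
m\mathbf I-\mathbf 1\mathbf 1^T\quad\text{and}\quad m\mathbf I-\mathbf 1\mathbf 1^T+2\mathbf D,
\]
respectively. Each of these has $m-1$ eigenvalues that are at least $m$. The remaining eigenvalue is $0$ for the first, and at most $2(t+1)/m$ for the second, by testing with $\mathbf 1$. Hence $\lambda(t)\le2(t+1)/m$ and $\mu(t)\ge m-2\ge6$. In particular,
\[
\gamma\le1/m^2,\qquad b_t\ge1/(4(m+1)).
\]
Moreover $\bv_t=(\by,-\by)$, where $\|\by\|_2^2=1/2$ and
\[
(m-\lambda(t)+2[\mathbf D]_{jj})\,y_j=\mathbf 1^T\by\quad\text{for all }j.
\]
So every unmatched $j$ maximizes $|y_j|$, and the next edge satisfies $(\ba_{l_{t+1}}^T\bv_t)^2=4y_j^2\ge2/m$. Each of the $m-1$ additions therefore lowers $r_t$ by at least $1/(2m(m+1))$, and $r_t\le1-1/(3m)$ for $t\ge m-1$. It follows that $\delta^*\le m+3m\log(T\sqrt n)$, and
\[
\sqrt\gamma\,\delta^*\le1+3\log(T\sqrt n).
\]
Setting $T=m$ and $n=2m$ completes the proof. \hfill$\blacksquare$

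\end{document}
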